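# Three prediction rates for bounded autoregressive processes with compact operator in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Summary

We consider stationary autoregressive processes of order 1 in a separable Banach space $B$, with bounded i.i.d. innovations and a compact autocorrelation operator. We ask how fast a single predictor can make the probability of an error of fixed size decay for all such processes, with constants that may depend on the process. Three cases occur. If $B^*$ is separable, every rate $e^{-o(n)}$ is attainable. If $B^*$ is not separable but is countably B-convex, a geometric condition defined below, the optimal rate is exactly $1/n$. Otherwise every predictor is arbitrarily slow, for some process and along a subsequence. In particular, a predictor that is strongly consistent for the whole class exists if and only if $B^*$ is separable. The separable $p$-variation spaces, $1<p<\infty$, fall in the second case. The third contains $\mathcal C([0,1])$, and also a space with no copy of $\ell^1$.

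## 1. Introduction

Prediction of Banach-valued autoregressive processes of order 1, or ARB(1) processes, has mostly been studied through sufficient conditions. [Bosq, 2000] proves strong consistency of a componentwise predictor in $\mathcal C([0,1])$. [Labbas and Mourid, 2002] treat a general separable space, measuring the error in the weaker Hilbert norm of [Kuelbs, 1970]. Sieve estimators appear in [Rachedi and Mourid, 2003]. [Ruiz-Medina and Álvarez-Liébana, 2019] work in the norm of $B$ itself. They state a bound of the form $\mathcal K\exp(-n\eta^2/Q_n)$, with $Q_n\to\infty$, and deduce strong consistency of the plug-in predictor. Their process is bounded, their operator is compact, and further hypotheses concern the spectrum of the autocovariance operator. On the side of lower bounds, [Mas and Roche, 2026] obtain minimax mean-square rates over smoothness classes in Hilbert spaces.

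This paper determines how much survives, for arbitrary predictors, when only boundedness and compactness are kept. The answer depends on the space.

| Dual space | Best rate for $\mathbb P(\lVert\widehat X_{n+1}-\rho X_n\rVert>\eta)$ | Examples of $B$ |
|---|---|---|
| separable | at least as fast as any prescribed $e^{-o(n)}$ | $L^p$ with $1<p<\infty$, $c_0$ |
| not separable, countably B-convex | exactly $1/n$ | $p$-variation spaces |
| not countably B-convex | arbitrarily slow | $\mathcal C([0,1])$, $L^1$ |

The closest earlier results come from learning theory. [Bousquet et al., 2021] show that noiseless classification of independent data has exponential, linear or arbitrarily slow rates, according to the trees that the hypothesis class shatters. [Attias et al., 2024] treat noiseless regression, and [Hanneke and Moran, 2026] treat agnostic classification. Our lower bounds adapt the random branch method of these works, which uses Fatou's lemma as in [Antos and Lugosi, 1998]. The link between shattering by linear functionals and copies of $\ell^1_k$ is known from the study of bounds that are uniform over distributions (see [Gurvits, 2001; Mendelson and Schechtman, 2004; Ashlagi et al., 2026]).

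Our main contribution is the middle case: its geometric description, and an upper bound with no logarithmic factor. The responses are noisy and vector-valued, and the process need not be strongly mixing [Andrews, 1984]. The leave-one-out argument that gives $1/n$ for independent data is therefore not directly available, and thinning the sample at growing lags loses the rate. We first confine the difficult inputs to a set that the process rarely visits, and then apply leave-one-out to those visits only.

Section 2 fixes notation. Section 3 states the assumptions and lemmas, and Section 4 proves the lemmas. The main theorem is in Section 5. Examples and comments follow in Sections 6 and 7.

## 2. Preliminaries

Throughout, $B\ne\{0\}$ is a real separable Banach space, and $U$ and $U^*$ are the closed unit balls of $B$ and $B^*$. Fix a dense sequence $\{y_i\}\subset B$, and a sequence $\{F_j\}\subset U^*$ with $\|x\|=\sup_j|F_j(x)|$. The letters $K$ and $c$ denote positive constants that do not depend on $n$.

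An ARB(1) process is the stationary solution $X_n=\sum_{j\ge0}\rho^j\varepsilon_{n-j}$ of
$$X_n=\rho X_{n-1}+\varepsilon_n,\qquad n\in\mathbb Z,$$
where the $\varepsilon_n$ are i.i.d. and centred, $\rho\in\mathcal L(B)$, and some power of $\rho$ has norm less than 1. Let $\mu$ be the law of $X_0$, and let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. For $F\in B^*$ put
$$CF=\mathbb E\{F(X_0)X_0\},\qquad C_nF=\frac1n\sum_{t=0}^{n-1}F(X_t)X_t,\qquad D_nF=\frac1n\sum_{t=0}^{n-1}F(X_t)X_{t+1}.$$
A *predictor* is a sequence of $B$-valued Borel functions $\widehat X_{n+1}$ of $(X_0,\dots,X_n)$. Its error probability is
$$e_n(\eta)=\mathbb P\big(\|\widehat X_{n+1}-\rho X_n\|>\eta\big).$$

A class $W$ of real functions *$\gamma$-shatters* $x_1,\dots,x_d$ at levels $s_1,\dots,s_d$ if, for every $\sigma\in\{\pm1\}^d$, some $g\in W$ satisfies $\sigma_i(g(x_i)-s_i)\ge\gamma$ for all $i$. We use two known results.

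**Lemma 2.1** [Alon et al., 1997]. *Suppose that a uniformly bounded class does not $\gamma$-shatter arbitrarily large sets. Then its restriction to any $N$ points is covered by $\exp(K\ln^2(N+1))$ sup-norm balls of radius $4\gamma$, with $K$ independent of $N$ and of the points.*

**Lemma 2.2** (one-inclusion rule, [Haussler et al., 1994]). *Let $\Sigma\subset\{\pm1\}^m$ have VC dimension at most $d$. There is a rule for guessing a hidden coordinate from the other $m-1$ which, for each $\sigma\in\Sigma$, errs for at most $d$ choices of the hidden coordinate.*

## 3. Main assumptions and preliminary results

**Assumption H1.** $\|\varepsilon_0\|$ is a.s. bounded.

**Assumption H2.** $\rho$ is compact.

An ARB(1) process satisfying both is called *admissible*. It is then a.s. bounded, and we call it *normalized* if $\|X_0\|\le1$ a.s. In that case $\varepsilon_1=\mathbb E(X_1\mid\varepsilon_1)$ and $\rho X_0=\mathbb E(X_1\mid X_0)$ also lie in $U$.

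**Definition 3.1.** A rate $r_n$ is *attainable* in $B$ if one predictor satisfies $e_n(\eta)=\mathcal O(r_n)$ for every admissible process and every $\eta>0$. The implied constant may depend on the process and on $\eta$.

**Definition 3.2.** For nonempty bounded $W\subset B^*$, let
$$\beta_k(W)=\sup_{g_1,\dots,g_k\in W}\ \min_{\sum|a_i|=1}\Big\|\sum_{i=1}^ka_ig_i\Big\|,\qquad\beta(W)=\inf_k\beta_k(W).$$
We call $B^*$ *countably B-convex* if, for every $\gamma>0$, it is a countable union of bounded sets $W$ with $\beta(W)<\gamma$.

Ordinary B-convexity is the condition $\beta(U^*)=0$. A ball of radius $\delta$ has $\beta\le\delta$, so every separable dual is countably B-convex.

**Lemma 3.1.** *Let $W\subset B^*$ be nonempty and bounded.*

(i) *The weak\* closure of $W$ has the same $\beta$ as $W$. Also $\beta(W+\delta U^*)\le\beta(W)+\delta$, and $\beta(W+[-1,1]h)\le\beta(W)$ for $h\in B^*$.*

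(ii) *If $\beta(W)<\gamma$, there is $d$ such that no $d$ points of $U$ are $\gamma$-shattered by $W$ at a common level. Moreover, the restriction of $W$ to any $N$ points of $U$ is covered by $\exp(K\ln^2(N+1))$ sup-norm balls of radius $8\gamma$.*

(iii) *If $\beta(W)>\gamma$, then for each $m$ there are $g_1,\dots,g_m\in W$ such that $\{(g_i(x))_{i\le m}:x\in U\}$ contains $[-\gamma,\gamma]^m$.*

Fix $Q_n\to\infty$ with $0<Q_n\le\sqrt n$. Events hold *with overwhelming probability* (w.o.p.) if their complements have probability $\mathcal O(e^{-n/Q_n})$. The approximate solutions of the empirical Yule–Walker equations form the set
$$\mathcal C_n=\big\{T\in\mathcal L(B):\ |F_j((D_n-TC_n)F_i)|<Q_n^{-1/4}\ \text{ for all }i,j\le n\big\}.$$
Let $B_0$ be the closed span of $\{CF_i\}$. Let $\mathcal T$ be the topology on $\mathcal L(B)$ generated by the maps $T\mapsto F_j(Tx)$, $x\in B_0$, $j\ge1$.

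**Lemma 3.2.** *For an admissible process, each open subset of $B\times B$ charged by $(X_0,X_1)$ contains w.o.p. some $(X_t,X_{t+1})$ with $0\le t<n$. For a normalized process the following also hold.*

(i) *$\operatorname{supp}\mu\subset B_0$, and w.o.p. $\rho\in\mathcal C_n$.*

(ii) *For each $R>0$ and each $\mathcal T$-neighbourhood $\mathcal V$ of $\rho$, w.o.p. every $T\in\mathcal C_n$ with $\|T\|\le R$ lies in $\mathcal V$.*

(iii) *Let $\mathcal M_1,\mathcal M_2,\dots$ be bounded sets of operators whose union contains $\rho$, and let $\widehat m$ be the first $m$ with $\mathcal M_m\cap\mathcal C_n\ne\emptyset$. Then w.o.p. $\widehat m$ belongs to a fixed finite set of indices $m$ for which $\rho$ is in the $\mathcal T$-closure of $\mathcal M_m$.*

Choosing the first model that is not rejected is a classical device (compare [Dembo and Peres, 1994]).

**Remark 3.1.** The set $\mathcal C_n$ is open in the strong operator topology, in which bounded sets are separable. Hence $\widehat m$ is measurable, as are infima of strongly continuous functions over $\mathcal M_m\cap\mathcal C_n$. Statistics take a fixed default value wherever their definition fails.

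**Remark 3.2.** Let $r_n\ge e^{-n/Q_n}$. Suppose that a procedure has error probability $\mathcal O(r_n)$ for each value of a parameter in a finite set, and that a statistic lies in this set w.o.p. By a union bound, substituting the statistic for the parameter preserves the rate. No sample splitting is needed.

**Lemma 3.3.** *Let $r_n\ge e^{-n/Q_n}$. Suppose that for each $\eta>0$ some predictor, depending on $\eta$, has $e_n(\eta)=\mathcal O(r_n)$ for all normalized processes. Then $r_n$ is attainable.*

The next lemma is a localized form of the interpolation bound of [Anthony and Bartlett, 2000].

**Lemma 3.4.** *Let $W\subset B^*$ be countable and bounded, with $\beta(W)<\gamma$. Let $f\in B^*$, and let $G\subset U$ be Borel. Let $Z_1,\dots,Z_N$ be i.i.d. with a law $\mu$ on $U$, and mark each independently with probability $q>0$. Put*
$$\Delta=\sup\big\{\mu(G\cap\{f-g>20\gamma\}):\ g\in W,\ f-g\le4\gamma\text{ at every marked point}\big\},$$
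*with $\sup\emptyset=0$. Then $\mathbb E\Delta\le\mu(G)/32+K/N$. If $G=U$, then also $\mathbb P(\Delta>KN^{-9/10})\le KN^{-3}$. The constant $K$ depends only on $W$, $\gamma$ and $q$. The same holds with $g-f$ in place of $f-g$.*

The following lemma is the core of the $1/n$ bound.

**Lemma 3.5.** *Let $0<\gamma\le1/6$, $F\in U^*$ and $a'<b'$, and let $W\subset B^*$ be bounded with $\beta(W)<\gamma$. There are real statistics $\widehat Y_n$ of $(X_0,\dots,X_n)$, built from these objects only, such that*
$$\mathbb P\big(|\widehat Y_n-F(\rho X_n)|>63\gamma\big)=\mathcal O(1/n)$$
*for every normalized process with the following two properties. First, some $f\in W$ agrees with $F\circ\rho$ on $\operatorname{supp}\mu$. Second, the essential infimum $a$ and supremum $b$ of $F(\varepsilon_0)$ satisfy*
$$a-2\gamma\le a'<a,\qquad b<b'\le b+2\gamma.\tag{1}$$

For the lower bounds, given positive integers $k_l$, let $\Theta=\prod_{l\ge1}\{\pm1\}^{k_l}$, with elements $\theta=(\theta^1,\theta^2,\dots)$. A *node of level $l$* is an initial segment $u=(\theta^1,\dots,\theta^{l-1})$.

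**Lemma 3.6.** *Fix a unit vector $v\in B$. Assume either (a) that $B^*$ is not separable and all $k_l=1$, or (b) that $B^*$ is not countably B-convex. There is $\gamma\in(0,1)$, independent of $(k_l)$, with the following property.*

*Let $\delta_1\ge\delta_2\ge\dots>0$. One can attach to each node $u$ of level $l$ points $x_{u,1},\dots,x_{u,k_l}\in U$ and numbers $c_u\in\mathbb R$, $\gamma_u\ge\gamma$, and find a weak\* continuous map $\theta\mapsto f_\theta\in U^*$ with $f_\theta(v)=0$, such that whenever $\theta$ and $\theta'$ extend $u$,*
$$|f_\theta(x_{u,i})-c_u-\gamma_u\theta^l_i|\le\delta_l\quad\text{for }i\le k_l,\tag{2}$$
$$|f_\theta(x)-f_{\theta'}(x)|\le2\delta_l\quad\text{for }x\text{ attached to a proper ancestor of }u.\tag{3}$$

## 4. Proofs of Lemmas

### Proof of Lemma 3.1

(i) The minimum in Definition 3.2 is taken over a compact set, so it is weak\* lower semicontinuous in $(g_1,\dots,g_k)$. This gives the first claim. The second is the triangle inequality. For the third, split $2k$ elements of $W+[-1,1]h$ into two halves. The halves have $\ell^1$-normalized combinations $w+th$ and $w'+t'h$ with $\|w\|,\|w'\|\le\beta_k(W)$. A normalized combination of these two eliminates $h$.

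(ii) Take $k$ with $\beta_k(W)<\gamma$, and $d=2^k$. Suppose that points $x_\sigma\in U$, $\sigma\in\{\pm1\}^k$, are $\gamma$-shattered at level $s$. Choose $g_i\in W$ with $\sigma_i(g_i(x_\sigma)-s)\ge\gamma$ for all $\sigma$. Then $x=(x_\sigma-x_{-\sigma})/2\in U$ satisfies $\sigma_ig_i(x)\ge\gamma$ for all $i$. Hence $\|\sum a_ig_i\|\ge\gamma\sum|a_i|$ for all $a$, a contradiction.

If a set is $2\gamma$-shattered at arbitrary levels, it is $\gamma$-shattered after the levels are rounded to $\gamma\mathbb Z$. As $W$ is bounded, only boundedly many rounded levels can occur, so the set has bounded size. Lemma 2.1 now applies.

(iii) Choose $g_i$ with $\|\sum a_ig_i\|>\gamma\sum|a_i|$ for all $a\ne0$. The image of $U$ in $\mathbb R^m$ is convex. If it missed $z\in[-\gamma,\gamma]^m$, separation would give $a\ne0$ with $\|\sum a_ig_i\|\le a\cdot z\le\gamma\sum|a_i|$. ∎

### Proof of Lemma 3.2

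Let $\psi$ map $B\times B$ to $B$ or $\mathbb R$ and be Lipschitz on bounded sets. Consider
$$\Big\|\frac1n\sum_{t=0}^{n-1}\psi(X_t,X_{t+1})-\mathbb E\psi(X_0,X_1)\Big\|.\tag{4}$$
Its mean tends to 0 by the ergodic theorem. Changing one of the independent variables $X_0,\varepsilon_1,\dots,\varepsilon_n$ changes it by at most $K/n$, since $\sum\|\rho^j\|<\infty$. By the bounded differences inequality, (4) exceeds any fixed $\delta>0$ with probability $\mathcal O(e^{-cn})$. The first assertion follows by taking for $\psi$ the distance to the complement of the open set, truncated at 1.

(i) If $g\in B^*$ vanishes on $B_0$, then $F_i(Cg)=g(CF_i)=0$ for all $i$. So $Cg=0$, $\mathbb E\,g(X_0)^2=0$, and $g$ vanishes on $\operatorname{supp}\mu$. The Hahn–Banach theorem gives the inclusion.

Next, $F_j((D_n-\rho C_n)F_i)$ is an average of the martingale differences $F_i(X_t)F_j(\varepsilon_{t+1})\in[-1,1]$. By Azuma's inequality,
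$$\mathbb P(\rho\notin\mathcal C_n)\le2n^2\exp\big(-nQ_n^{-1/2}/2\big)=\mathcal O(e^{-n/Q_n}).$$

(ii) If $\rho,T\in\mathcal C_n$, $\|T\|\le R$ and $i,j\le n$, then
$$|F_j((T-\rho)CF_i)|\le2Q_n^{-1/4}+(R+\|\rho\|)\,\|C_nF_i-CF_i\|.$$
By the bound on (4), the right side is w.o.p. below any fixed $\delta>0$. On bounded sets, the maps $T\mapsto F_j(TCF_i)$ generate $\mathcal T$, and a basic neighbourhood involves finitely many of them.

(iii) If $\rho\in\mathcal M_{m_0}$, then $\widehat m\le m_0$ w.o.p. by (i). By (ii), each $\mathcal M_m$ with $m\le m_0$ whose closure misses $\rho$ is w.o.p. disjoint from $\mathcal C_n$. ∎

### Proof of Lemma 3.3

Let $\widehat X^{(l)}$ be the predictor for $\eta=2^{-l}$. In the manner of Lepski's method, use the largest index $l\le n$ such that $\|\widehat X^{(i)}-\widehat X^{(i+1)}\|\le2^{1-i}$ for all $i<l$. If $m\le n$ and the first $m$ predictors are within their tolerances, the chosen index is at least $m$. The error is then at most $2^{-m}+\sum_{i\ge m}2^{1-i}=5\cdot2^{-m}$. Thus one predictor serves all $\eta$, for normalized processes.

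For an admissible process, let $R$ be the least positive integer with $\|X_0\|\le R$ a.s. By Lemma 3.2, it is w.o.p. the least positive integer bounding $\|X_0\|,\dots,\|X_n\|$. Rescale by this statistic and use Remark 3.2. ∎

### Proof of Lemma 3.4

Assume $\mu(G)>0$. Condition on the number $\nu$ of marked points in $G$. These points are i.i.d. with law $\mu(\cdot\mid G)$. Suppose that $\nu^{1/10}\ge8$, and draw a second sample of size $\nu$ from this law.

If $\Delta>\nu^{-9/10}\mu(G)$, take the first $g\in W$ witnessing this. By Chebyshev's inequality, with probability at least $1/2$ we have $f-g>20\gamma$ at $\nu^{1/10}/2$ or more points of the second sample. Cover $W$ on the union of the two samples as in Lemma 3.1(ii). Some centre $h$ then has $f-h\le12\gamma$ on the first sample, and $f-h>12\gamma$ at $\nu^{1/10}/2$ or more points of the second.

Under independent random swaps of corresponding points of the two samples, a fixed $h$ has this property with probability at most $2^{-\nu^{1/10}/2}$. Therefore
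$$\mathbb P\big(\Delta>\nu^{-9/10}\mu(G)\mid\nu\big)\le2e^{K\ln^2(2\nu+1)}\,2^{-\nu^{1/10}/2}\le K(\nu+1)^{-3}.$$
Since $\Delta\le\mu(G)$, enlarging $K$ gives $\mathbb E(\Delta\mid\nu)\le\mu(G)\{1/32+K/(\nu+1)\}$ for every $\nu\ge0$. The variable $\nu$ is binomial with parameters $N$ and $q\mu(G)$, so $\mathbb E(\nu+1)^{-1}\le1/(Nq\mu(G))$. This proves the first bound. If $G=U$, then $\nu\ge qN/2$ outside an event of probability $e^{-cN}$, which proves the second. ∎

### Proof of Lemma 3.5

Let $n$ be large. Write $Y_t=F(X_{t+1})=f(X_t)+\xi_t$, where $\xi_t=F(\varepsilon_{t+1})$. The events $\{\xi_t>b-\gamma\}$ and $\{\xi_t<a+\gamma\}$ both have probability at least some $q>0$.

The following coupling is used only in the analysis. Choose $p$ with $4\|\rho^p\|\sup_{g\in W}\|g\|\le\gamma$. Let $X'_t$ be i.i.d. with law $\mu$, independent of the process, and set
$$Z_t=\sum_{j=0}^{p-1}\rho^j\varepsilon_{t-j}+\rho^pX'_t.$$
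Then $Z_t$ has law $\mu$ and is independent of $\xi_t$. The pairs $(Z_t,\xi_t)$ are i.i.d. along any progression of step $p+1$, and
$$|(g-g')(X_t-Z_t)|\le\gamma\qquad\text{for all }g,g'\in W.\tag{5}$$

**Step 1: preliminary fits.** We intersect the error regions of successive fits, an idea of [Simon, 2015]. Define $k$ by $2^k\le n/2<2^{k+1}$, and let $k_0=\lfloor3k/4\rfloor$. Fix a countable weak\* dense subset $W_0$ of $W$. For $k_0<j\le k$, let $g_j$ be the first $g\in W_0$ with
$$a'<Y_t-g(X_t)<b'\qquad\text{for }0\le t<2^j.$$
It exists a.s., because $f$ satisfies these strict inequalities, and it is $\mathcal F_{2^j}$-measurable. Put
$$E_j=\{x\in U:|f(x)-g_j(x)|>20\gamma\},\qquad G_j=\bigcap_{k_0<i\le j}E_i,\qquad G_{k_0}=U,\qquad E=\bigcup_{k_0<j\le k}E_j.$$

Let $0\le t<2^j$. By (1) and (5), $\xi_t>b-\gamma$ implies $(f-g_j)(Z_t)\le4\gamma$, and $\xi_t<a+\gamma$ implies $(g_j-f)(Z_t)\le4\gamma$. A progression of step $p+1$ in $[2^{j-1}+p,2^j)$ supplies at least $c2^j$ i.i.d. pairs $(Z_t,\xi_t)$, independent of $\mathcal F_{2^{j-1}}$. Apply Lemma 3.4 conditionally on $\mathcal F_{2^{j-1}}$, with $G=G_{j-1}$, once for each sign:
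$$\mathbb E\mu(G_j)\le\tfrac1{16}\mathbb E\mu(G_{j-1})+K2^{-j}.$$
Since $16^{-(k-k_0)}\le2^{-k}$, iteration gives the first of the bounds
$$\mathbb E\mu(G_k)=\mathcal O(1/n),\qquad\mathbb P\big(\mu(E)>n^{-2/3}\big)=\mathcal O(1/n).\tag{6}$$
For the second, note that $2^j\ge(n/4)^{3/4}$. By Lemma 3.4 with $G=U$, each of the $\mathcal O(\ln n)$ sets $E_j$ has measure at most $Kn^{-27/40}$, outside an event of probability $Kn^{-9/4}$. Finally, $27/40>2/3$.

**Step 2: a randomized rule.** Draw $\tau$ uniformly from $[\gamma,2\gamma]$, and let
$$S=\Big\{x\in U:\max_{k_0<j\le k}|g_j(x)-g_k(x)|-40\gamma>\tau\Big\}.$$
If $X_n\notin S$, output $g_k(X_n)$. Otherwise proceed as follows.

Put $L=\lfloor n^{3/5}\rfloor$, $M=\lfloor n/(6L)\rfloor$ and $t_i=2^k+2(i-1)L$. Then $n-t_{M+1}\ge L$. For $i\le M$, order the block of times $J_i=[t_i+L,t_{i+1})$ at random. Record the pair $(X_t,Y_t)$ at the first $t$ in this order with $X_t\in S$. Record nothing if there is no such $t$.

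For each level $s\in\gamma\mathbb Z\cap[-2,2]$, give a pair $(x,y)$ the label $+1$ if $y-b'-s>\tau$, and $-1$ if $s-y+a'>\tau$. Otherwise leave it unlabelled. When $y-f(x)\in[a,b]$, a label $\sigma$ satisfies
$$\sigma\,(f(x)-s)>\tau.\tag{7}$$

List the points of the labelled records, together with $X_n$, in uniformly random order as $x_1,\dots,x_m$. Let
$$\Sigma=\Big\{\sigma\in\{\pm1\}^m:\ \sup_{g\in W}\min_{i\le m}\sigma_i(g(x_i)-s)>\tau\Big\}.$$
By Lemma 3.1(ii), $\Sigma$ has VC dimension less than $d$. Guess the label of $X_n$ by the rule of Lemma 2.2, fixed in advance for each possible $\Sigma$. Output the largest $s$ with guess $+1$, or $-2$ if there is none. This use of levels follows [Bartlett and Long, 1998].

**Step 3: passage to independent blocks.** For $i\le M+1$, restart the recursion at time $t_i$ from an independent variable with law $\mu$, keeping the later innovations. Use the $i$-th restarted chain to compute the pairs $(X_t,Y_t)$, $t\in J_i$, and the last one to compute $X_n$. The modified blocks are i.i.d. stationary segments. They, the modified $X_n$ and $\mathcal F_{2^k}$ are mutually independent. Each datum has moved by at most $Ke^{-cL}$.

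Keep the fits $g_j$ and the random orders unchanged. Every decision in Step 2 compares $\tau$ with one of the numbers defining $S$, the labels or $\Sigma$. List these numbers for all times, all levels, all choices of at most one time per block, and all sign vectors. The list does not depend on $\tau$, and its length is at most
$$K\{n+(2L+1)^M\}=\exp\big(\mathcal O(n^{2/5}\ln n)\big).$$
Each entry moves by at most $Ke^{-cL}$, and $L\sim n^{3/5}$. Since $\tau$ is uniform and independent of the list, the probability that any comparison changes is $\mathcal O(1/n)$. If none changes, the output and $f(X_n)$ move by at most $Ke^{-cL}$. It therefore suffices to bound the probability of an error above $62\gamma$ for the modified data, which we use from now on.

**Step 4: the error probability.** If $X_n\notin S$ and $X_n\notin G_k$, the error is at most $42\gamma+20\gamma$. By (6), the case $X_n\notin S$ contributes $\mathcal O(1/n)$.

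For the other case, condition on $\mathcal F_{2^k}$ and $\tau$. By (6), we may assume that $\mu(E)\le n^{-2/3}$. Let $N_S$ be the number of visits to $S$ in one block, and apply the coupling (5) to that block. Since $\tau\ge\gamma$, $X_t\in S$ implies $Z_t\in E$. Splitting the block into $p+1$ progressions gives
$$\mathbb P\big(N_S\ge15(p+1)\big)\le(p+1)\big(Ln^{-2/3}\big)^{15}\le(p+1)/n.$$

Let $\pi$ be the law of $(X_0,Y_0)$, and $\pi'$ the sub-probability law of the record of one block. The record is uniform among the $N_S$ visits. So every Borel function $\phi$ with values in $[0,1]$, vanishing outside $S\times\mathbb R$, satisfies
$$L\int\phi\,d\pi=\mathbb E\sum_{t\in J_1}\phi(X_t,Y_t)\le15(p+1)\int\phi\,d\pi'+\frac{L(p+1)}n.\tag{8}$$

Fix a level $s$. For a labelled pair $(x,y)$ with $x\in S$, let $\phi(x,y)$ be the probability that the guess at the test point $x$ differs from the label. Set $\phi=0$ elsewhere. Add an independent $(M+1)$-th block. By (7), the labels of all the labelled records form a vector in the corresponding set $\Sigma$. Lemma 2.2 and exchangeability of the $M+1$ blocks give $\int\phi\,d\pi'\le d/(M+1)$. Since $L(M+1)\ge n/6$, (8) yields $\int\phi\,d\pi\le K/n$.

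If $|f(x)-s|>5\gamma$, then by (1) the pair $(x,f(x)+\xi_0)$ is labelled with probability at least $q$, and its label is the sign of $f(x)-s$. The guess does not use the second coordinate of the test pair. Hence
$$\mathbb P\big(X_n\in S,\ |f(X_n)-s|>5\gamma,\ \text{the guess at level }s\text{ is not }\operatorname{sgn}(f(X_n)-s)\big)\le\frac K{qn}.$$
As $|f(X_n)|\le1$ and $\gamma\le1/6$, an error above $6\gamma$ forces this event at one of the finitely many levels.

This proves the bound for the randomized rule. Let $\widehat Y_n$ be the smallest conditional median of its output given the data. This at most doubles the error probability. ∎

### Proof of Lemma 3.6

We use the perfect kernel argument familiar from the theory of Asplund spaces [Namioka and Phelps, 1975]. Let $V=\{g\in U^*:g(v)=0\}$, which is weak\* compact and metrizable. Call a set *small* if its norm diameter is at most $2\gamma$ in case (a), or if $\beta\le\gamma$ in case (b).

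Let $O$ be the union of all relatively open subsets of $V$ that are countable unions of small sets. By the Lindelöf property, $O$ is itself such a union. Hence no nonempty relatively open subset of the compact set $\Pi=V\setminus O$ is small.

Take $v^*\in B^*$ with $v^*(v)=1$. Then $B^*=\bigcup_m m(V+[-1,1]v^*)$. If $\Pi$ were empty for every $\gamma\in(0,1)$, then $B^*$ would be separable in case (a), and countably B-convex in case (b) by Lemma 3.1(i). Fix $\gamma$ with $\Pi\ne\emptyset$.

We construct nonempty relatively open sets $V_u\subset\Pi$, starting with $\Pi$ at the root. Let $u$ have level $l$. There are points $x_{u,i}\in U$ and functionals $g_\sigma\in V_u$, $\sigma\in\{\pm1\}^{k_l}$, with
$$g_\sigma(x_{u,i})=c_u+\gamma_u\sigma_i,\qquad\gamma_u\ge\gamma.$$
In case (a), use two functionals at distance more than $2\gamma$. In case (b), use Lemma 3.1(iii) with $m=2^{k_l}$.

Let $V_{u\sigma}$ be an open neighbourhood of $g_\sigma$ in $\Pi$, with closure inside $V_u$ and diameter at most $2^{-l}$ in a fixed weak\* metric. Take it so small that its elements differ from $g_\sigma$ by at most $\delta_{l+1}$ at the finitely many points attached to $u$ and its ancestors. The sets along a branch $\theta$ meet in a single point $f_\theta$. It depends continuously on $\theta$ and satisfies (2) and (3). ∎

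## 5. ARB(1) prediction. Optimal rates and strong consistency

**Theorem 5.1.** *Let $B$ be a real separable Banach space.*

(i) *If $B^*$ is separable, the rate $\exp(-n/Q_n)$ is attainable for every positive sequence $Q_n\to\infty$.*

(ii) *If $B^*$ is countably B-convex, the rate $1/n$ is attainable.*

(iii) *If $B^*$ is not separable, there is $\eta>0$ such that, for every predictor, some admissible process satisfies both*
$$\limsup_{n\to\infty}\,n\,e_n(\eta)\ge\frac1{32}\qquad\text{and}\qquad\mathbb P\big(\|\widehat X_{n+1}-\rho X_n\|>\eta\ \text{infinitely often}\big)=1.$$

(iv) *If $B^*$ is not countably B-convex, there is $\eta>0$ such that, for every predictor and every positive sequence $r_n\to0$, some admissible process satisfies $\limsup_n e_n(\eta)/r_n=\infty$.*

*In (iii) and (iv), $\rho$ has rank at most one and $\rho^2=0$.*

**Proof of (i).** We may assume that $Q_n\le\sqrt n$. By Lemma 3.3, it suffices to treat a fixed $\eta$ and normalized processes. The map $T\mapsto T^*|_{U^*}$ embeds the compact operators isometrically in the space of continuous maps from $(U^*,\text{weak}^*)$ to $B^*$, which is separable. Let $\{T_m\}$ be dense among the compact operators, and let $\mathcal M_m$ be the closed ball of radius $\eta$ about $T_m$.

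If $\rho$ is in the $\mathcal T$-closure of $\mathcal M_m$, then $\|\rho x-T_mx\|\le\eta$ for all $x\in B_0\cap U$. By Lemma 3.2, the plug-in predictor $T_{\widehat m}X_n$ has error at most $\eta$ w.o.p.

**Proof of (ii).** Take $Q_n=\sqrt n$. Again fix $\eta$ and consider normalized processes. Put $\gamma=\min(\eta/130,1/6)$. By Lemma 3.1(i), $B^*=\bigcup_mW_m$ with each $W_m$ weak\* compact and $\beta(W_m)<\gamma$. We use Remark 3.2 each time a parameter is selected from the data.

*One coordinate.* Let $F=F_j$. Apply Lemma 3.2(iii) to an enumeration of the sets
$$\{T:\|T\|\le R,\ T^*F\in W_m\},\qquad R,m\in\mathbb N.$$
We may then regard as known one such set $\mathcal M$ whose $\mathcal T$-closure contains $\rho$. By weak\* compactness, some $f$ in the corresponding $W_m$ agrees with $F\circ\rho$ on $B_0$.

To estimate the essential supremum $b$ of $F(\varepsilon_0)$, put
$$\widehat b=\inf_{T\in\mathcal M\cap\mathcal C_n}\ \max_{0\le t<n}F(X_{t+1}-TX_t).$$
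The observations lie in $B_0$, so $\mathcal C_n$ is $\mathcal T$-open and the maximum is $\mathcal T$-continuous. Thus $\widehat b\le b$ whenever $\rho\in\mathcal C_n$.

For the reverse bound, pick $(x,x')$ in the support of $(X_0,X_1)$ with $F(x'-\rho x)>b-\gamma/3$. By Lemma 3.2, w.o.p. all $T\in\mathcal M\cap\mathcal C_n$ satisfy $|F(Tx-\rho x)|<\gamma/3$, and some $t<n$ satisfies $R\|X_t-x\|+\|X_{t+1}-x'\|<\gamma/3$. Hence $b-\gamma\le\widehat b\le b$ w.o.p.

Let $b'$ be the least multiple of $\gamma$ strictly above $\widehat b+\gamma$, and define $a'$ symmetrically. Then w.o.p. $(a',b')$ is one of the finitely many pairs in $(\gamma\mathbb Z)^2$ satisfying (1). Lemma 3.5 now provides statistics $\widehat Y_n^{(j)}$ with
$$\mathbb P\big(|\widehat Y_n^{(j)}-F_j(\rho X_n)|>63\gamma\big)=\mathcal O(1/n).\tag{9}$$

*Reconstruction.* By compactness, $\rho$ belongs to one of the bounded sets
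$$\mathcal M_m=\{T:\ T(U)\subset\{y_1,\dots,y_m\}+\gamma U\}.$$
By Lemma 3.2(iii), we may regard as known an $m$ such that $\rho$ is in the $\mathcal T$-closure of $\mathcal M_m$. A finite union of closed balls is closed in the topology generated by the $F_j$. So $\rho X_n$ is a.s. within $\gamma$ of some $y_i$, $i\le m$.

Choose $r$ with $\max_{j\le r}|F_j(y_l-y_{l'})|\ge\|y_l-y_{l'}\|-\gamma$ for all $l,l'\le m$. Predict the first $y_l$, $l\le m$, that minimizes $\max_{j\le r}|F_j(y_l)-\widehat Y_n^{(j)}|$. Outside the $r$ events in (9), this criterion is at most $64\gamma$ at $y_i$. Then $\|y_l-y_i\|\le129\gamma$, and the error is at most $130\gamma\le\eta$.

**Construction for (iii) and (iv).** Take the objects of Lemma 3.6, with $\delta_1\le\gamma/4$. Put $\eta=\gamma/2$, and choose $v^*\in U^*$ with $v^*(v)=1$. Let $(\ell_t,i_t,\zeta_t,\xi_t)$, $t\in\mathbb Z$, be i.i.d. as follows. The level $\ell_t$ has law $(p_l)$, chosen below, and given $\ell_t$ the index $i_t$ is uniform on $\{1,\dots,k_{\ell_t}\}$. Independently of these and of each other, $\zeta_t$ is a uniform sign and $\xi_t$ is uniform on $[-1,1]$.

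For $\theta\in\Theta$, let $u_t$ be the node of level $\ell_t$ on $\theta$, and $z_t=x_{u_t,i_t}$. Define
$$\varepsilon_t=\zeta_tz_t+\xi_tv,\qquad\rho x=f_\theta(x)v.$$
Then $\rho^2=0$, the process is admissible, and
$$X_t=\zeta_tz_t+\{\xi_t+\zeta_{t-1}f_\theta(z_{t-1})\}v,\qquad\rho X_n=\zeta_nf_\theta(z_n)v.\tag{10}$$
Write $\mathbb P_\theta$ for probabilities at a fixed $\theta$, and $\mathbb P$ when $\theta$ is uniform on $\Theta$ and independent of the other variables.

Given a predictor, let $\mathcal E_n$ be the event that $\operatorname{sgn}\{\zeta_nv^*(\widehat X_{n+1})-c_{u_n}\}\ne\theta^{\ell_n}_{i_n}$, where $\operatorname{sgn}0=1$. By (2), the prediction error on $\mathcal E_n$ is at least $3\gamma/4>\eta$.

Call $n\ge0$ *fresh* if $\ell_t\le\ell_n$ and $(\ell_t,i_t)\ne(\ell_n,i_n)$ for $-1\le t<n$. Let $\mathbb P'$ be $\mathbb P$ conditioned on the whole sequence $(\ell_t,i_t,\zeta_t)$. Suppose that $n$ is fresh and $\ell_n=l$. We claim that every event $A$ determined by $\theta^1,\dots,\theta^{l-1}$ and $X_0,\dots,X_n$ satisfies
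$$\mathbb P'(A\setminus\mathcal E_n)\le\tfrac12\mathbb P'(A)+\tfrac12(n+1)\delta_l.\tag{11}$$

Pair $\theta$ with the $\theta'$ obtained by flipping the single sign $\theta^l_{i_n}$. Both give the same $z_{-1},\dots,z_n$ and the same $c_{u_n}$. By freshness, (2) and (3), $|f_\theta(z_t)-f_{\theta'}(z_t)|\le2\delta_l$ for $-1\le t<n$. A shift by $h$ moves the uniform law on $[-1,1]$ by at most $|h|/2$ in total variation. So by (10), the two laws of $(X_0,\dots,X_n)$ are within $(n+1)\delta_l$ of each other. On given data, the guessed sign is right for exactly one of $\theta$ and $\theta'$. Averaging over the pairs gives (11).

Now let $A_l$ be events of positive probability, determined by $(\ell_t,i_t)_t$, on which a given time $n_l$ is fresh and $(n_l+1)\delta_{\ell_{n_l}}\le1/2$. By (11), $\mathbb P_\theta(\mathcal E_{n_l}\mid A_l)$ has mean at least $1/4$ over $\theta$. It is bounded by 1, so the reverse Fatou lemma gives
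$$\limsup_{l\to\infty}\frac{e_{n_l}(\eta)}{\mathbb P(A_l)}\ge\frac14\quad\text{under }\mathbb P_\theta,\text{ for a set of }\theta\text{ of positive measure.}\tag{12}$$

**Proof of (iii).** Take $k_l=1$, $p_l=2^{-l}$ and $\delta_l=\gamma8^{-l}$. Put $n_l=2^l-1$ and
$$A_l=\{\ell_{n_l}=l+2,\ \ell_t\le l+1\text{ for }-1\le t<n_l\}.$$
Then $\mathbb P(A_l)\ge2^{-l-3}$, and (12) gives $\limsup ne_n(\eta)\ge1/32$ on a set of $\theta$ of positive measure.

The fresh times $m_1<m_2<\dots$ are the strict record times of $(\ell_t)$, and a.s. there are infinitely many. The first $t\ge0$ with $\ell_t\ge l$ has mean at most $2^l$. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $4^l$. Thus $(m_r+1)\delta_{\ell_{m_r}}\to0$ a.s.

Fix $r_0$, and let $A'_r$ be the event that none of $\mathcal E_{m_{r_0}},\dots,\mathcal E_{m_r}$ occurs. Inequality (11) applies to $A'_{r-1}$ at time $m_r$, and gives $\mathbb P'(A'_r)\le\frac12\mathbb P'(A'_{r-1})+o(1)$. Hence $\mathbb P'(A'_r)\to0$. So infinitely many $\mathcal E_n$ occur $\mathbb P_\theta$-a.s., for almost every $\theta$. Some $\theta$ therefore has both required properties.

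**Proof of (iv).** Put $w_1=1$. Inductively choose $n_l>n_{l-1}$ with $r_{n_l}\le w_l/l$, and set
$$k_l=4(n_l+1),\qquad w_{l+1}=\min(w_l/2,\,1/k_l),\qquad p_l=w_l-w_{l+1},\qquad\delta_l=\gamma/k_l.$$
Let $A_l$ be the event that $n_l$ is fresh and $\ell_{n_l}=l$. Then
$$\mathbb P(A_l)\ge p_l\{1-(n_l+1)(w_{l+1}+1/k_l)\}\ge p_l/2\ge l\,r_{n_l}/4,$$
and (12) completes the proof. ∎

**Corollary 5.1.** *There is a predictor with $\|\widehat X_{n+1}-\rho X_n\|\to0$ a.s. for every admissible process if and only if $B^*$ is separable.*

This follows from (iii), and from (i) with $Q_n=\sqrt n$ and the Borel–Cantelli lemma.

## 6. Examples: Besov spaces, $p$-variation and continuous functions

### 6.1 Nearly exponential rates

Every separable reflexive space has a separable dual. This covers the Lebesgue, Sobolev and Besov spaces on $[0,1]$ whose integrability indices lie in $(1,\infty)$. Theorem 5.1(i) also covers the closed span of the wavelets in $B^0_{\infty,\infty}([0,1])$, the space used as an example by [Ruiz-Medina and Álvarez-Liébana, 2019]. With the supremum norm of the coefficients, this span is $c_0$. There the condition $Q_n\to\infty$ cannot be removed.

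**Proposition 6.1.** *There is an admissible process in $c_0$ for which $n^{-1}\ln e_n(1/2)\to0$, for every predictor that is consistent in probability for all admissible processes.*

**Proof.** Let $u_k=2^{-k}$. Under $\mathbb P_0$, let $\rho=0$ and let the coordinates of $\varepsilon_0$ be independent. The $k$-th equals $\pm1$ with probability $u_k/2$ each, and 0 otherwise. Then $\varepsilon_0\in c_0$ a.s.

Under $\mathbb P_k$, let $\rho x$ be $x_k$ times the $(k+1)$-th unit vector. Change two coordinates of $\varepsilon_0$: the $(k+1)$-th is 0, and the $k$-th equals $\pm1$ with probability $u_ku_{k+1}/4$ each, and 0 otherwise.

Under both laws, the pairs $(X_{t,k},X_{t+1,k+1})$, $-1\le t\le n$, are i.i.d. and independent of the other coordinates. The likelihood ratio $d\mathbb P_k/d\mathbb P_0$ of one pair is at most $(1-u_k)^{-2}$. Consistency gives $\liminf_n\mathbb P_k(\|\widehat X_{n+1}\|>1/2)>0$. So under $\mathbb P_0$ we have $e_n(1/2)\ge c_k(1-u_k)^{2n+4}$ for large $n$, with $c_k>0$. Let $k\to\infty$. ∎

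### 6.2 The rate $1/n$

For $1<p<\infty$, let $\mathcal V_p$ be the closure of the Lipschitz functions on $[0,1]$ vanishing at 0, in the $p$-variation norm
$$\|x\|=\sup_{t_0<\dots<t_m}\Big(\sum_{i=1}^m|x(t_i)-x(t_{i-1})|^p\Big)^{1/p}.$$
It is separable, since $\|x\|\le\|x'\|_{L^1}$ for Lipschitz $x$.

**Proposition 6.2.** *The dual of $\mathcal V_p$ is countably B-convex and not separable. Hence the optimal rate in $\mathcal V_p$ is exactly $1/n$.*

**Proof.** The point evaluations satisfy $\|\delta_t-\delta_s\|=1$ for $s\ne t$, so the dual is not separable. Let $W\subset U^*$ be the set of signed measures of total variation at most 1. We show that $\beta(W)=0$ and that measures are norm dense in the dual. The sets $mW+\gamma U^*$, $m\ge1$, then cover the dual and have $\beta\le\gamma$.

Suppose that $\beta(W)>3\delta>0$. By Lemma 3.1(iii), for each $k$ there are $g_1,\dots,g_k\in W$ such that $\Gamma=\{(g_i(x))_{i\le k}:x\in U\}$ contains $\{\pm3\delta\}^k$. Put $J=\lceil\delta^{-p}\rceil$. By stopping each time $x\in U$ has moved by $\delta$, we see that $x$ is uniformly within $\delta$ of a function $\sum_{j\le J}c_j\mathbf 1_{[t_j,1]}$ with $c_j\in\{0,\pm\delta\}$.

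The function $t\mapsto\sum_i|g_i|([t,1])$ is monotone with values in $[0,k]$. So the vectors $(g_i([t,1]))_{i\le k}$ are covered by $kJ+1$ sup-norm balls of radius $1/J$. Consequently $\Gamma$ is covered by $\{3(kJ+1)\}^J$ balls of radius $2\delta$. Each contains at most one point of $\{\pm3\delta\}^k$, which is impossible for large $k$.

The density of measures is essentially known (see [Kisliakov, 1984]), and we include a proof. Let $p'$ be conjugate to $p$. Let $\Omega$ consist of the sequences $\omega=(a_i,s_i,t_i)_{i\ge1}$ with $|a_1|\ge|a_2|\ge\dots$, $\sum|a_i|^{p'}\le1$, $0\le s_i\le t_i\le1$, and the intervals $(s_i,t_i)$ disjoint. It is compact in the product topology. Put $h_\omega=\sum_ia_i(\delta_{t_i}-\delta_{s_i})$, so that $\|x\|=\sup_\omega|h_\omega(x)|$.

Since $|a_i|\le i^{-1/p'}$, the series $h_\omega(x)$ converges uniformly in $\omega$ when $x$ is Lipschitz. Hence $\mathcal V_p$ embeds isometrically in $\mathcal C(\Omega)$, and every functional has the form $\int h_\omega\,d\lambda(\omega)$ for a finite signed measure $\lambda$. Truncating the series after $m$ terms gives a measure on $[0,1]$. By Hölder's inequality, its distance to the functional is at most $\int(\sum_{i>m}|a_i|^{p'})^{1/p'}d|\lambda|$, which tends to 0. ∎

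### 6.3 Arbitrarily slow rates

**Proposition 6.3.** *If $B$ contains an isomorphic copy of $\ell^1$, as $\mathcal C([0,1])$ and $L^1([0,1])$ do, then $B^*$ is not countably B-convex. The same is true of some separable space with no copy of $\ell^1$.*

**Proof.** Let $\Theta=\prod_l\{\pm1\}^l$. For a node $u$ of level $l$ and $i\le l$, put $h_{u,i}(\theta)=\theta^l_i$ if $\theta$ extends $u$, and $h_{u,i}(\theta)=0$ otherwise. Suppose that there are $x_{u,i}\in U$, $f_\theta\in B^*$ and $\gamma>0$ with
$$f_\theta(x_{u,i})=\gamma h_{u,i}(\theta)\qquad\text{for all }\theta,u,i.\tag{13}$$
Let $B^*=\bigcup_mW_m$, with each $W_m$ weak\* compact. The set of $\theta$ for which some element of $W_m$ takes the values (13) is closed. By Baire's theorem, one of these sets contains a cylinder. That $W_m$ $\gamma$-shatters arbitrarily large sets at level 0, so $\beta(W_m)\ge\gamma$ by Lemma 3.1(ii). Thus $B^*$ is not countably B-convex.

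If $B$ contains $\ell^1$, then (13) follows from the Hahn–Banach theorem, with the $x_{u,i}$ enumerating a basis of the copy.

For the second assertion we use [Glasner and Megrelishvili, 2012, Theorem 6.3], with the trivial group. Let $\mathcal H\subset\mathcal C(\Theta)$ be bounded, and suppose that every sequence in $\mathcal H$ has a pointwise convergent subsequence. The theorem gives a Banach space with no copy of $\ell^1$, a bounded family $(x_h)_{h\in\mathcal H}$ in it, and functionals $f_\theta$ with $f_\theta(x_h)=h(\theta)$.

The family $\{h_{u,i}\}$ satisfies this hypothesis. A sequence in it either has a constant subsequence, or has a subsequence whose supports shrink to one point $\theta_0$. In the second case the functions tend to 0 away from $\theta_0$, and a further subsequence converges at $\theta_0$. The closed span of the $x_h$ is separable, has no copy of $\ell^1$, and satisfies (13) after scaling. ∎

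## 7. Final comments

The lower bounds do not conflict with the theorem of [Ruiz-Medina and Álvarez-Liébana, 2019], but they show that it needs hypotheses beyond boundedness and approximability of $\rho$. Their Assumption A3 asks that the projections of $\rho$ on the first $k$ eigenvectors of $C$, in the Kuelbs space $\widetilde H$, converge to $\rho$ in $\mathcal L(B)$. It implies H2. In our construction, one may subtract from each $x_{u,i}$ its $\widetilde H$-projection on $v$. The points stay bounded and the proof is unchanged. By (10), $v$ is then an eigenvector of $C$ with positive eigenvalue, so A3 holds. Thus, when $B^*$ is not separable, no predictor is strongly consistent under boundedness and A3 alone.

Their Assumption A5 requires $\sum_j\|\phi_j\|_H^2<\infty$ for the eigenvectors $\phi_j$, in a Hilbert norm stronger than that of $B$. With the stated normalization, $\|\phi_j\|_H\ge\|\phi_j\|_B\ge\|\phi_j\|_{\widetilde H}=1$. Read literally, it therefore allows only finitely many eigenvectors. Theorem 5.1 uses no spectral hypothesis, and $C$ need not be injective.

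Our results concern prediction, not estimation of $\rho$ in operator norm. The predictors establish which rates are possible and are not designed for computation. The constants are not uniform over processes, and the rate bounds in Theorem 5.1(iii) and (iv) hold along subsequences. Proposition 6.1 excludes an exactly exponential rate in $c_0$. We have not determined which spaces with separable dual allow one.
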